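\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\claim}[2]{\medskip\noindent$\bullet$ \textit{Claim #1: #2}}

\begin{document}
\title{Randomized Kaczmarz Ranks $N$ Items in $2N\log N$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the ranking stops changing if the randomized Kaczmarz method is used to aggregate pairwise comparisons. For Bradley-Terry-Luce (BTL) data on an Erd\H{o}s-R\'enyi graph with $N$ nodes, this takes $(2+o(1))N\log N$ iterations with high probability. The constant is the same for all average degrees much larger than $\log N$. We also find the whole decay profile: after $cN\log N$ iterations, $0<c<2$, there are $N^{2-c+o(1)}$ pairs out of their final order. The lower bound needs no statistical model and holds on all graphs whose Laplacian has condition number tending to one.
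\end{abstract}

\section{Introduction}

Many methods for rank aggregation first assign a score to each item and then sort the scores. The scores are usually computed by an iterative scheme, whose speed is measured by the decay of an error norm. The user, however, sees only the order of the items, and this order becomes final after finitely many steps.

Borkar, Karamchandani and Mirani \cite{BKM} reduced rank aggregation under the BTL model to a Laplacian linear system and solved it by the randomized Kaczmarz method. Their convergence theorem bounds the mean square error of the scores. In their experiments the ranks settled well before the scores did, and this was left as an empirical finding. It raises the question of how long the ranks really take.

We answer this question to leading order. With natural logarithms, the ranking freezes after $(2+o(1))N\log N$ iterations. Before that, the number of misordered pairs at iteration $n$ is $N^{2+o(1)}e^{-n/N}$. The constant $2$ counts two coupon collector periods. During the first period some nodes have never been updated, and they keep the limit of a dual iteration uncertain on a scale larger than the typical gap $1/N$ between scores. A node last updated in this period is therefore likely to be misplaced, and a second period is needed to revisit all such nodes.

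The proof has three parts: an entrywise error bound that survives conditioning on a node being idle, an anti-concentration result for the dual limit, and a bound on near ties among the least squares scores.

\subsection{Related work}
Ranking by least squares on a graph is treated in \cite{Jiang}, and the mean square rate of randomized Kaczmarz is due to \cite{SV}. Typical runs can be faster than this rate. This was pointed out in \cite{AWL}, where the typical exponent is approximated by the replica method; see \cite{CP} for almost sure rates with random measurements. Variance and high probability bounds for the Euclidean error are given in \cite{Anderson}. A gap between $\ell^1$ and $\ell^2$ behavior is also known for repeated averaging \cite{CDSZ}. These works do not consider the order of the coordinates.

Convergence in rank was formalized in \cite{PP} in the context of PageRank. In \cite{Jarman}, a different Kaczmarz scheme projects on comparison inequalities, and its expected time to the exact ranking is bounded by $N^{O(N^2)}$. The recent work \cite{Gossip} bounds the Kendall distance under gossip by comparing a mean square error with the radius within which the ranking is stable. In our problem that approach cannot give a constant below $3$, see Section~\ref{sec:error}. We know of no earlier matching bounds on the time at which a Kaczmarz ranking freezes.

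The closest work in technique is that of Elboim, Peres and Peretz \cite{EPP} on the asynchronous DeGroot dynamics. Our dual iteration is a version of these dynamics with signed weights. Both the time reversal in Theorem~\ref{thm:entry} and the martingale in Lemma~\ref{lem:limit} have counterparts there. They bound the variance of the limit, whereas we need to approximate its law.

\section{The problem and the algorithm}

Let $\G$ be a connected graph on $N$ nodes with degrees $d_i$ and Laplacian $A$. Node $i$ has BTL weight $w_i=e^{v_i}$. Each adjacent pair is compared $k$ times, and the number $X_{ij}$ of wins of $i$ over $j$ is binomial with parameters $k$ and $w_i/(w_i+w_j)$, independently across edges. We use the regularized log-odds of \cite{BKM},
\[
y_{ij}=f(X_{ij}),\qquad f(x):=\log\frac{x+1}{k-x+1},\qquad b_i:=\sum_{j\sim i}y_{ij}.
\]
The least squares scores are $x^*=A^+b$, where $A^+$ is the pseudoinverse. Let $a_i$ be the $i$th row of $A$. The scheme of \cite{BKM} starts from $x(0)=0$ and sets
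\begin{equation}\label{eq:rk}
x(n+1)=x(n)+\frac{b_i-\langle a_i,x(n)\rangle}{\|a_i\|_2^2}\,a_i^T,\qquad i=\xi_n,
\end{equation}
where the $\xi_n$ are IID with $P(\xi_n=i)$ proportional to $\|a_i\|_2^2$.

Call a pair $\{i,j\}$ \emph{misordered} at time $n$ if $(x_i(n)-x_j(n))(x_i^*-x_j^*)\le0$, and let $K(n)$ be the number of such pairs. Define
\[
T:=\min\{n: K(m)=0\ \text{for all }m\ge n\},\qquad
\Gamma:=\sum_{i<j}\frac1{|x_i^*-x_j^*|}.
\]
Thus $T$ is the time at which the ranking freezes, and $\Gamma$ measures near ties.

We let $N\to\infty$ and first treat the graph and the data as deterministic, subject to two conditions.
\begin{itemize}
\item[(G)] The ratio of the largest to the smallest non-zero eigenvalue of $A$ tends to $1$.
\item[(X)] The entries of $x^*$ are distinct, $\|x^*\|_1=\Omega(N)$, $\|x^*\|_2^2=O(N)$ and $\|x^*\|_\infty\le N^{o(1)}$.
\end{itemize}
Theorem~\ref{thm:btl} will verify both for BTL data.

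Throughout, $N$ is large, and asymptotic estimates are uniform over nodes. `W.h.p.' means with probability tending to $1$. A bound such as `$Z\ge N^{a-o(1)}$ w.h.p.' means that $Z\ge N^{a-\epsilon}$ w.h.p.\ for each fixed $\epsilon>0$. For a matrix, $\|\cdot\|_q$ is the operator norm on $\ell^q$. We write $\delta_i$ for the $i$th unit vector, $\bar z$ for the average of the entries of $z$, and $\Pi z:=z-\bar z\one$. A node is \emph{idle} during a time interval if it is not selected in it.

\section{Convergence of the algorithm}

We assume (G) in this section. Put
\[
R:=\frac{A}{\sqrt{\operatorname{tr}(A^2)/N}},\qquad S:=R^2,\qquad r_i:=S_{ii},
\]
so that $P(\xi_n=i)=r_i/N$.

\begin{lemma}\label{lem:mat}
Each of $R,R^+,S,S^+$ differs from $\Pi$ by $o(1)$ in $\|\cdot\|_2$, and so $r_i=1+o(1)$. Further, $\|R\|_\infty\le3$, both $\|R^+\|_\infty$ and $\|S^+\|_\infty$ are $O(\log^2N)$, and $\|S-\Pi\|_q=o(1)$ for each fixed $q\in(1,2]$.
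\end{lemma}
\begin{proof}
The first statement is immediate from (G). It gives $\|R\|_1=\|R\|_\infty=2\max_iR_{ii}\le3$. Hence $\|S-\Pi\|_1\le11$, and Riesz-Thorin interpolation between $\ell^1$ and $\ell^2$ gives the last statement. Let $\lambda$ be the largest eigenvalue of $R$. Then $Q=I-R/\lambda$ is stochastic, $R^+=\lambda^{-1}\sum_{m\ge0}Q^m\Pi$, and $\|Q^m\Pi\|_\infty\le\min(2,\sqrt N2^{-m})$. So $\|R^+\|_\infty=O(\log N)$, while $S^+=(R^+)^2$.
\end{proof}

We use the familiar dual form of Kaczmarz as coordinate descent, see e.g.\ \cite{GR}. The error $e(n):=x(n)-x^*$ equals $Rz(n)$, where $z(0)=-R^+x^*$ and
\begin{equation}\label{eq:dual}
z(n+1)=z(n)-u_{\xi_n}(n)\,\delta_{\xi_n},\qquad \rho:=Sz,\qquad u_i:=\rho_i/r_i.
\end{equation}
An idle node keeps its value of $z$, and $z^TSz$ never increases. Also, $e=R^+\rho$ and $\Pi z=S^+\rho$. We will run \eqref{eq:dual} from other initial vectors too.

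\begin{theorem}\label{thm:entry}
Fix $\epsilon\in(0,1)$. For large $N$ and any integrable $z(0)$ independent of $\{\xi_n\}$,
\begin{equation}\label{eq:entry}
E|\rho_j(n)|\le N^\epsilon e^{-(1-\epsilon)n/N}\max_lE|\rho_l(0)|\qquad\text{for all }j,n.
\end{equation}
If $i\ne j$ and $n\le N\log N$, the same bound holds conditionally on $i$ being idle during $[0,n)$.
\end{theorem}

\begin{proof}
Let $J=\emptyset$ for the first statement and $J=\{i\}$ for the second. Under the conditioning, the selections are IID with probabilities proportional to $r_l$, $l\notin J$. Write $E^J$ for the corresponding expectation, and let $s=\Pi z$. We first show that for fixed $q\in(1,2]$,
\begin{equation}\label{eq:drift}
E^J\big[\|s(n+1)\|_q^q\,\big|\,s(n)=s\big]\le\Big(1-\frac{1-o(1)}N\Big)\|s\|_q^q+\frac2N\sum_{l\in J}|s_l|^q .
\end{equation}
Selecting $l$ subtracts $(1-1/N)u_l$ from $s_l$ and adds $u_l/N$ to every other entry. With $\phi(a)=|a|^{q-1}\operatorname{sgn}a$, H\"older continuity of $\phi$ gives $|a+t|^q\le|a|^q+q\phi(a)t+2|t|^q$. So the changes in $\|s\|_q^q$, summed over $l\notin J$ with weights $r_l$, total at most
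\[
\sum_{l\notin J}r_l\big(|s_l-(1-\tfrac1N)u_l|^q-|s_l|^q\big)
+\frac qN\sum_{l\notin J}\rho_l\sum_{l'\ne l}\phi(s_{l'})
+2N^{1-q}\sum_lr_l|u_l|^q .
\]
By Lemma~\ref{lem:mat}, $\|\rho-s\|_q$ and $\|u-s\|_q$ are $o(\|s\|_q)$. Hence the first term is at most $-(1-o(1))\|s\|_q^q+\sum_{l\in J}r_l|s_l|^q$, and the third is $o(\|s\|_q^q)$. Since $\sum_l\rho_l=0$, the second equals
\[
-\frac qN\Big(\sum_{l\in J}\rho_l\sum_{l'}\phi(s_{l'})+\sum_{l\notin J}\rho_l\phi(s_l)\Big),
\]
which is $O(N^{1/q-1})\|s\|_q^q$ by H\"older's inequality. Dividing by $\sum_{l\notin J}r_l=N-O(1)$ proves \eqref{eq:drift}.

Next we reverse time. The update matrices $B_l=I-\delta_l\delta_l^TS/r_l$ satisfy $SB_l=B_l^TS$. Therefore
\[
\rho_j(n)=\langle B_{\xi_0}\cdots B_{\xi_{n-1}}\delta_j,\rho(0)\rangle .
\]
The first vector is independent of $\rho(0)$ and has the law of $\zeta(n)$, where $\zeta$ follows \eqref{eq:dual} from $\zeta(0)=\delta_j$. As $\rho(0)\perp\one$,
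\begin{equation}\label{eq:reverse}
E^J|\rho_j(n)|\le E^J\|\Pi\zeta(n)\|_1\max_lE|\rho_l(0)|
\le N^{1-1/q}\big(E^J\|\Pi\zeta(n)\|_q^q\big)^{1/q}\max_lE|\rho_l(0)| .
\end{equation}
If $J=\emptyset$, then \eqref{eq:drift} gives $E\|\Pi\zeta(n)\|_q^q\le2e^{-(1-o(1))n/N}$. Taking $q$ close to $1$ yields \eqref{eq:entry}.

If $J=\{i\}$, then $\zeta_i$ stays zero, so $(\Pi\zeta)_i=-\bar\zeta$. Since $\zeta^TS\zeta\le r_j$, we always have $\|S\zeta\|_2\le2$. An increment of $\bar\zeta$ thus has conditional mean $(S\zeta)_i/(N(N-r_i))=O(N^{-2})$ and conditional second moment $O(N^{-3})$. As $\bar\zeta(0)=1/N$, the $L^2$ norm of $\bar\zeta(m)$ is $O(N^{-1}\log N)$ for $m\le N\log N$. Now \eqref{eq:drift} gives
\[
E^J\|\Pi\zeta(n)\|_q^q\le2e^{-(1-o(1))n/N}+O\big((N^{-1}\log N)^q\big).
\]
Since $N^{-1}\le e^{-n/N}$, we conclude from \eqref{eq:reverse} as before.
\end{proof}

The expected absolute increment of $z_i$ at time $m$ is $E|\rho_i(m)|/N$. That of $e_i$ is $\sum_l|R_{il}|E|\rho_l(m)|/N$. Both are summable by \eqref{eq:entry}. Hence $z(n)$ converges almost surely to a constant vector $z_\infty\one$, and $e(n)\to0$. Summing the tails and using $\|\rho(0)\|_\infty\le3\|x^*\|_\infty$ gives the following.

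\begin{corollary}\label{cor:tail}
Assume (X), fix $c>0$ and let $n=\lfloor cN\log N\rfloor$. For the scheme \eqref{eq:rk}, both $E\sup_{m\ge n}|e_i(m)|$ and $E|\bar z(n)-z_\infty|$ are at most $N^{-c+o(1)}$.
\end{corollary}

The limit $z_\infty$ is random, and our lower bound rests on how poorly it can be predicted.

\begin{lemma}\label{lem:limit}
Let $z(0)$ be deterministic with $\sigma:=\|\Pi z(0)\|_2>0$. Then
\[
N(z_\infty-\bar z(0))/\sigma=Y+Y',
\]
where $Y$ has mean $0$, variance $1$ and density at most $1$, and $E[Y'^2]=o(1)$ uniformly in $z(0)$. In particular, $\sup_\mu P(|z_\infty-\mu|\le h)\to0$ whenever $h=o(\sigma/N)$.
\end{lemma}
\begin{proof}
We may take $\bar z(0)=0$ and $\sigma=1$. Update each node $i$ at the rings of an independent Poisson clock of rate $r_i$. This does not alter the law of $z_\infty$. Let $\tau_i$ be the first ring, and let $M_i(t)$ be the number of rings up to $t$, minus $r_it$. By \eqref{eq:drift} with $q=2$,
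\begin{equation}\label{eq:int}
\int_0^\infty E\|s(t)\|_2^2\,dt\le1+o(1).
\end{equation}
Since $\sum_ir_iu_i=0$, we have $N\bar z(t)=-\sum_i\int_0^tu_i(t'-)\,dM_i(t')$. The isometry for these orthogonal martingales gives $E\bar z(t)^2=O(N^{-2})$.

Put $g_i(t)=z_i(0)I\{t<\tau_i\}$ and
\[
Y:=-\sum_i\int_0^\infty g_i(t-)\,dM_i(t)=\sum_iz_i(0)(r_i\tau_i-1).
\]
The $r_i\tau_i$ are independent standard exponentials. So $Y$ is log-concave with mean $0$ and variance $1$, and any such density is bounded by $1$ \cite[Lemma 5.5]{LV}. By the isometry, $E[Y'^2]=\int_0^\infty E\sum_ir_i(u_i-g_i)^2dt$. As $\|u-s\|_2=o(\|s\|_2)$, it suffices to show that $\int_0^\infty E\|s-g\|_2^2\,dt=o(1)$.

We have $z_i=g_i$ whenever $g_i\ne0$, and therefore
\[
\|s-g\|_2^2=\|s\|_2^2-\|g\|_2^2+2\bar z\sum_ig_i .
\]
Here $E\|g(t)\|_2^2=\sum_iz_i(0)^2e^{-r_it}$ has integral $1+o(1)$. By Cauchy-Schwarz, the last term has expected absolute value $O(N^{-1/2}e^{-t/3})$. Together with \eqref{eq:int}, this proves the required bound. The final statement follows from the density bound, since $Y'\to0$ in probability.
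\end{proof}

\section{Error Analysis}\label{sec:error}

We now turn from the error in the scores to the error in the ranks.

\begin{theorem}\label{thm:main}
Assume (G) and (X). Fix $c>0$ and let $n=\lfloor cN\log N\rfloor$.
\begin{itemize}
\item[(a)] Both $E[K(n)]$ and $P(T>n)$ are at most $\Gamma N^{-c+o(1)}$.
\item[(b)] If $c<2$, then $K(n)\ge N^{2-c-o(1)}$ w.h.p.
\end{itemize}
\end{theorem}

\begin{proof}
We divide the argument into four claims.

\claim{1}{Part (a) holds.}

If $\{i,j\}$ is misordered at some time $m\ge n$, then
\[
\sup_{m\ge n}|e_i(m)|+\sup_{m\ge n}|e_j(m)|\ge|x_i^*-x_j^*|.
\]
Apply Markov's inequality and Corollary~\ref{cor:tail}, and sum over pairs.

\medskip
For part (b), take a deterministic $n_0\ge0$ with $0\le n-n_0\le N\log N$. Let $U$ be the set of nodes idle during $[n_0,n)$. It is independent of the first $n_0$ steps, and
\[
P(i\in U)=(1-r_i/N)^{n-n_0}=N^{o(1)}e^{-(n-n_0)/N}.
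\]
These events are pairwise negatively correlated. By Chebyshev's inequality, the number of idle nodes in a set determined by time $n_0$ is w.h.p.\ at least half its conditional mean, provided this mean tends to infinity.

\claim{2}{For $i\in U$ and $j\ne i$,
\begin{equation}\label{eq:idle}
x_i(n)-x_j(n)=x_i^*-x_j^*+\kappa_{ij}\big(z_i(n_0)-\bar z(n)\big)+\eta_{ij},
\end{equation}
where $\kappa_{ij}=1+o(1)$ is deterministic and $E\big[|\eta_{ij}|\,\big|\,i\in U\big]\le N^{-c+o(1)}$.}

Write $\rho(n)=\rho_i(n)\delta_i+\rho'$. Use the first part of Theorem~\ref{thm:entry} on $[0,n_0)$ and the second on $[n_0,n)$. This gives $E[|\rho'_l|\mid i\in U]\le N^{-c+o(1)}$ for every $l$. For $i\in U$ we have $z_i(n)=z_i(n_0)$, so
\begin{align*}
e_i(n)-e_j(n)&=(R^+_{ii}-R^+_{ji})\rho_i(n)+(R^+\rho')_i-(R^+\rho')_j,\\
z_i(n_0)-\bar z(n)&=S^+_{ii}\,\rho_i(n)+(S^+\rho')_i .
\end{align*}
Eliminate $\rho_i(n)$. The claim follows from Lemma~\ref{lem:mat}, with $\kappa_{ij}=(R^+_{ii}-R^+_{ji})/S^+_{ii}$.

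\medskip
We next record a consequence of (X). As $x^*\perp\one$, its positive and negative parts each have $\ell^1$ norm $\Omega(N)$. Entries of modulus outside $[a,1/a]$ contribute at most $aN+a\|x^*\|_2^2$ to these norms. So for a small constant $a>0$ there are sets $V^+,V^-$ of size $\Omega(N)$ with $\pm x_i^*\in[a,1/a]$ on $V^\pm$. By Lemma~\ref{lem:mat}, $\|z(0)+x^*\|_2=o(\sqrt N)$. After removing $o(N)$ nodes we may therefore assume
\begin{equation}\label{eq:init}
z_i(0)=-x_i^*+o(1)\qquad\text{on }V^+\cup V^-.
\end{equation}

\claim{3}{Part (b) holds for $0<c<1$.}

Take $n_0=0$. We have $\bar z(0)=0$ and $\|z(0)\|_2=O(\sqrt N)$. Lemma~\ref{lem:limit} and Corollary~\ref{cor:tail} then give $\bar z(n)=o(1)$ w.h.p. Split $V^+$ into an upper and a lower half according to $x^*$. W.h.p.\ there are at least $N^{2-c-o(1)}$ pairs with $i$ an idle node of the upper half and $j$ in the lower half. For these, $x_i^*>x_j^*$, whereas \eqref{eq:idle} and \eqref{eq:init} give
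\[
x_i(n)-x_j(n)=-x_j^*+o(1)+\eta_{ij}\le-a+o(1)+\eta_{ij}.
\]
The expected number of such pairs with $|\eta_{ij}|>a/2$ is at most $N^{2-2c+o(1)}$. All the others are misordered, and Markov's inequality proves the claim.

\claim{4}{Part (b) holds for $1\le c<2$.}

Fix $0<\epsilon<2-c$ and put
\[
n_0=\lceil(1-\epsilon)N\log N\rceil,\qquad h=N^{-1+\epsilon/3}.
\]
Let $W$ be the set of nodes $i$ that have a predecessor $i^-$ and a successor $i^+$ in the increasing order of $x^*$, both with scores within $h$ of $x_i^*$. At most $2+4\|x^*\|_\infty/h=o(N)$ nodes lie outside $W$. Let $\mu$ be a median of $\{z_i(n_0):i\in W\}$, and let
\[
W^+=\{i\in W:z_i(n_0)\ge\mu\},\qquad W^-=\{i\in W:z_i(n_0)\le\mu\}.
\]

Consider first the period $[0,n_0)$. W.h.p., each of $V^+$ and $V^-$ contains at least $N^{\epsilon-o(1)}$ nodes that are idle throughout it. By \eqref{eq:init}, the values $z_i(n_0)$ in one of these two groups are all at distance at least $a/2$ from $\bar z(n_0)$. Hence
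\[
\|\Pi z(n_0)\|_2\ge N^{\epsilon/2-o(1)}\gg Nh .
\]
Condition on the first $n_0$ steps, which determine $\mu$, and apply Lemma~\ref{lem:limit}. We get $|z_\infty-\mu|>5h$ w.h.p. Since $c\ge1$, Corollary~\ref{cor:tail} gives $|\bar z(n)-z_\infty|\le h$ w.h.p. Thus
\begin{equation}\label{eq:moved}
|\bar z(n)-\mu|\ge4h\qquad\text{w.h.p.}
\end{equation}

Now consider the period $[n_0,n)$. Both $W^+\cap U$ and $W^-\cap U$ have at least $N^{2-c-\epsilon-o(1)}$ elements w.h.p. Call $i\in W\cap U$ exceptional if $|\eta_{ii^+}|+|\eta_{ii^-}|>h$. By Claim 2, the expected number of exceptional nodes is at most
\[
N^{2-c-\epsilon+o(1)}\cdot N^{-c}/h\le N^{2-c-4\epsilon/3+o(1)}.
\]
So w.h.p.\ they form a vanishing fraction of each of the two sets.

Intersect these events with \eqref{eq:moved}. If $\mu-\bar z(n)\ge4h$, then \eqref{eq:idle} gives, for every non-exceptional $i\in W^+\cap U$,
\[
x_i(n)-x_{i^+}(n)\ge-h+(4-o(1))h-h>0 .
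\]
The pairs $\{i,i^+\}$ are then distinct and misordered. If instead $\bar z(n)-\mu\ge4h$, the same holds for the pairs $\{i,i^-\}$ with non-exceptional $i\in W^-\cap U$. In either case $K(n)\ge N^{2-c-\epsilon-o(1)}$. As $\epsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

The two bounds meet when $\Gamma\le N^{2+o(1)}$. Our main result says that this happens for noisy BTL data.

\begin{theorem}\label{thm:btl}
Suppose that, for a constant $C$, all $|v_i|\le C$ and each interval of length $t\ge N^{-1/2}$ contains at most $CNt$ of the $v_i$. Let $\G$ be an Erd\H{o}s-R\'enyi graph with edge probability $p$, and let
\[
Np/\log N\to\infty,\qquad k/\log N\to\infty,\qquad k\le N^{o(1)}.
\]
Then w.h.p.\ (G) and (X) hold and $\Gamma\le N^{2+o(1)}$. Consequently, for each fixed $c\in(0,2)$, w.h.p.\ over the graph, the data and the algorithm,
\[
K(\lfloor cN\log N\rfloor)=N^{2-c+o(1)}\qquad\text{and}\qquad T=(2+o(1))N\log N .
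\]
\end{theorem}

The first assertion is proved in the appendix, and the second then follows from Theorem~\ref{thm:main}. We add three comments.

\begin{enumerate}
\item The assumption on $v$ covers the weights $w_i=10^{i/N}$ used in \cite{BKM}. The condition $k/\log N\to\infty$ is the one under which the error bound of \cite{BKM} tends to zero. Some condition on $k$ is necessary. On the complete graph with $k=1$, the score $x_i^*$ is an affine function of the number of wins of $i$, so there are ties unless the tournament is transitive.

\item We have $E\|e(m+1)\|_2^2=E\|e(m)\|_2^2-E[e(m)^TSe(m)]/N$, and hence $E\|e(n)\|_2^2=N^{1-c+o(1)}$. So the mean square rate in \cite{BKM,SV} is sharp here. The smallest gap between scores lies between $1/\Gamma\ge N^{-2-o(1)}$ and $N^{-1+o(1)}$. Requiring the root mean square error to be below this gap gives $T\le(5+o(1))N\log N$, and cannot give a constant below $3$.

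\item Both $K$ and $T$ refer to the final output of the scheme, which still carries statistical error. If exact log-odds are supplied, then $x^*=\Pi v$. For evenly spaced $v_i$ we then have $\Gamma=O(N^2\log N)$, and the same conclusions hold for the true ranking.
\end{enumerate}

\section{Remarks and Extensions}

The analysis also applies to some variants discussed in \cite{BKM}. We continue to assume (G) and (X).

\begin{enumerate}
\item \textit{Top $M_1$ in top $M_2$:}

Suppose we only want the best $M_1=\Omega(N)$ items to appear among the first $M_2$. List the scores in decreasing order, and assume that $x^*_{(M_1)}-x^*_{(M_2)}$ and $x^*_{(2M_2)}$ exceed a positive constant. Then the threshold is $N\log N$, half that for the full ranking. For $c>1$, Corollary~\ref{cor:tail} and a union bound give $\sup_{m\ge n}\|e(m)\|_\infty=o(1)$ w.h.p., so the criterion holds from time $n$ on. For $c<1$, repeat Claim 3 with $j$ among the best $2M_2$ items, and $i$ among $\Omega(N)$ of the best $M_1$ that have bounded scores and satisfy \eqref{eq:init}. W.h.p.\ some idle $i$ lies below all but $o(N)$ of these $j$, so the criterion fails.

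\item \textit{Warm start:}

Suppose $x(0)\perp\one$ and $e(0)=\alpha\tilde e$, where $\tilde e$ obeys the norm conditions in (X) and $N^{-o(1)}\le\alpha\le1$. Claims 1, 2 and 4 go through with $V^\pm$ defined from $\tilde e$, since $\|\Pi z(n_0)\|_2$ loses only the factor $\alpha$. Such a start does not change the constant $2$.

\item \textit{Clock synchronization:}

Consider the Gauss-Seidel update $x_i\leftarrow(b_i+\sum_{j\sim i}x_j)/d_i$ underlying \cite{Solis}, with $i$ drawn proportionally to $d_i$. Its error follows \eqref{eq:dual} with $z=e$ and $S=NA/\operatorname{tr}A$. This $S$ satisfies the bounds of Lemma~\ref{lem:mat}. Replace $e_i$ by $e_i-z_\infty$ in Corollary~\ref{cor:tail} and Claim 1, and $R^+$ by $S^+$ in Claim 2. Theorems~\ref{thm:main} and~\ref{thm:btl} then hold for this scheme too. The two schemes thus have the same freezing time to leading order.

\item \textit{Comparison with reported experiments:}

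For $N=400$ we have $2N\log N\approx4793$. In \cite[Figure 5]{BKM}, a weighted ranking error stabilizes after between about $4080$ and $5650$ iterations as $p$ ranges from $0.1$ to $0.63$. That stopping rule differs from $T$ and our result is asymptotic, so the agreement is only indicative.
\end{enumerate}

\section{Conclusions}

We have found when randomized Kaczmarz finishes ranking on a well-connected comparison graph. Up to factors $N^{o(1)}$, the number of misordered pairs decays as $N^2e^{-n/N}$, and it vanishes for good after $(2+o(1))N\log N$ iterations. It remains to find the width of the transition window, and the constant on expanders of bounded degree, where (G) fails.

\appendix
\section*{Appendix}

This appendix proves the first assertion of Theorem~\ref{thm:btl}. The data are discrete, and the main task is to show that score differences nevertheless obey a density-type bound down to the scale $N^{-3}$. Put $d=Np$.

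The matrix Bernstein inequality \cite{Tropp} states that independent centered symmetric $N\times N$ matrices $Z_l$ with $\|Z_l\|_2\le B$ and $\|\sum_lEZ_l^2\|_2\le V$ satisfy
\[
P\Big(\big\|\textstyle\sum_lZ_l\big\|_2\ge t\Big)\le2Ne^{-t^2/(2V+2Bt/3)}.
\]
Apply it to the centered edge terms of $A$, with $B=2$ and $V=2d$. W.h.p., $\|A-d\Pi\|_2=O(\sqrt{d\log N})=o(d)$. This gives (G), and with Lemma~\ref{lem:mat},
\begin{equation}\label{eq:er}
d_i=(1+o(1))d,\qquad\|dA^+-\Pi\|_2=o(1),\qquad\|dA^+\|_\infty\le N^{o(1)}.
\end{equation}

\claim{A}{There is a deterministic vector $F$ with bounded entries, at most $O(Nt)$ of which lie in any interval of length $t\ge N^{-1/2}$, such that w.h.p.
\[
\|x^*-F\|_2=o(\sqrt N),\qquad\|x^*-F\|_\infty\le N^{o(1)}/\sqrt d .
\]
In particular, the norm conditions in (X) hold.}

\begin{proof}
Let $\psi(t)=Ef(X)$, where $X$ is binomial with parameters $k$ and $\pi=1/(1+e^{-t})$, and $|t|\le2C$. The function $\psi$ is odd. The bound $E[(k+1)/(X+1)]\le1/\pi$ and its analogue for $k-X$ give $Ee^{|f(X)|}=O(1)$. Since $f'\ge4/(k+2)$,
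\[
\psi'(t)=\operatorname{Cov}(X,f(X))\ge\frac{4\operatorname{Var}X}{k+2}=\Omega(1).
\]
Set $F_i=N^{-1}\sum_j\psi(v_i-v_j)$. Then $F\perp\one$, its entries are bounded, and $|F_i-F_j|=\Omega(|v_i-v_j|)$. This proves the statement about intervals, which also implies $\|F\|_1=\Omega(N)$.

Now $x^*-F=A^+(b-AF)$, and
\[
(b-AF)_i=\sum_{j\ne i}I\{j\sim i\}(y_{ij}-F_i+F_j).
\]
This sum has mean zero and variance $O(d)$, and its terms are independent and of size $O(\log k)$. Hence $E\|b-AF\|_2^2=O(Nd)$. Bernstein's inequality gives $\|b-AF\|_\infty=O(\sqrt{d\log N}+\log k\log N)$ w.h.p. The claim follows from \eqref{eq:er} and Markov's inequality.
\end{proof}

\claim{B}{Uniformly over edges and $|\theta|\le N^3$, the log-odds $y=f(X)$ satisfy
\[
|Ee^{\mathrm i\theta y}|\le\exp\big(-N^{-o(1)}\min(\theta^2,1)\big).
\]}

\begin{proof}
We use repeated differencing, in the spirit of van der Corput's method. Let $M$ be the least odd integer with $M\ge3\log N/\log(k/\log N)$. Then $M=o(\log N)$, and so $M=o(k)$. Let $\nu$ be a mode of $X$. It has probability at least $1/(k+1)$, and the ratios of successive probabilities on $[\nu,\nu+M]$ are $1+o(1)$. So each of $\nu,\dots,\nu+M$ has probability at least $2^{-M}/(k+1)=N^{-o(1)}$.

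For odd $m\le M$, put $D_m=\sum_{l=0}^m(-1)^{m-l}\binom ml f(\nu+l)$. By the mean value theorem for finite differences, there is $\chi\in[\nu,\nu+m]$ with
\[
D_m=f^{(m)}(\chi)=(m-1)!\,\big[(\chi+1)^{-m}+(k+1-\chi)^{-m}\big]=(m-1)!\,k^{-m}e^{O(m)}.
\]
Thus $D_1$ and all the ratios $D_{m+2}/D_m$ are at least $N^{-o(1)}$, while $D_M\le(\log N/k)^M\le N^{-3}$. Choose the least odd $m$ with $|\theta|D_m\le1$. Then $|\theta|D_m\ge N^{-o(1)}\min(|\theta|,1)$.

Now $D_m$ is an integer combination of the numbers $f(\nu+l)-f(\nu)$, with coefficients of total absolute value at most $2^m$. So for some $l\le m$, the distance from $\theta(f(\nu+l)-f(\nu))$ to $2\pi\mathbb Z$ is at least $2^{-m}|\theta|D_m$. If $\tilde y$ is an independent copy of $y$, it follows that
\[
1-|Ee^{\mathrm i\theta y}|^2=E[1-\cos\theta(y-\tilde y)]\ge N^{-o(1)}\min(\theta^2,1).\qedhere
\]
\end{proof}

Fix $0<\epsilon\le1/10$. For $i\ne j$, let $g$ solve $Ag=\delta_i-\delta_j$ and have median zero. Then
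\begin{equation}\label{eq:flow}
x_i^*-x_j^*=\sum_{\text{edges }\{l,l'\}}(g_l-g_{l'})y_{ll'}.
\end{equation}
Define $H(\theta)=\sum_{\text{edges}}\min\big(\theta^2(g_l-g_{l'})^2,1\big)$.

\claim{C}{W.h.p., $H(\theta)\ge\frac12N^{\epsilon/10}$ for all $i\ne j$ and all $|\theta|\ge N^\epsilon\sqrt d$.}

\begin{proof}
By \eqref{eq:er}, $\|g-(\delta_i-\delta_j)/d\|_\infty=o(1/d)$. The edges at $i$ alone therefore give $H(\theta)\ge\frac12\min(\theta^2/d,d)$. This settles the case $d\ge N^{\epsilon/10}$.

For $d<N^{\epsilon/10}$ we use a standard unique-neighbor property of sparse random graphs. The probability that some $m$ nodes span more than $3m/2$ edges is at most
\[
\binom Nm(emp/3)^{3m/2}\le\big(O(1)\,d^{3/2}\sqrt{m/N}\big)^m.
\]
So w.h.p.\ this happens for no $m\le\sqrt N$. Let $|W|\le\sqrt N/5$, and let $W'$ consist of the nodes outside $W$ with at least two neighbors in $W$. Then $|W'|\le3|W|$, since otherwise $W$ and $3|W|+1$ nodes of $W'$ would span too many edges. Thus $W\cup W'$ spans at most $6|W|$ edges. As all degrees exceed $d/2$, at most $24|W|/d$ nodes of $W$ have all their neighbors in $W\cup W'$. Every other $l\in W$ has a neighbor $l'\notin W$ whose only neighbor in $W$ is $l$.

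Apply this to $W(t)=\{l:|g_l|\ge t\}$ with $t\le1/(2d)$. This set contains $i$ and $j$. So $(Ag)_{l'}=0$ for $l'$ as above, which forces $|g_l|<2d_{l'}t\le3dt$. Hence
\[
|W(3dt)|\le24|W(t)|/d\qquad\text{whenever }|W(t)|\le\sqrt N/5 .
\]
Take $t=N^{-\epsilon}$, and let $m$ be the largest integer with $(3d)^mt\le1/(2d)$. Then $(3d)^m\ge N^{\epsilon/2}$, and $W((3d)^mt)$ is not empty. Iterating, and using $d/24\ge\sqrt{3d}$, we obtain
\[
|W(t)|\ge\min\big(\sqrt N/5,(d/24)^m\big)\ge N^{\epsilon/4}.
\]

Let $\tilde g$ be $g/t$ truncated to $[-1,1]$. Its median is zero. Since the mean and a median differ by at most the standard deviation, $\|\Pi\tilde g\|_2^2\ge\|\tilde g\|_2^2/2\ge|W(t)|/2$. Therefore
\[
4H(1/t)\ge\tilde g^TA\tilde g\ge(d/2)\|\Pi\tilde g\|_2^2\ge d\,|W(t)|/4 .
\]
As $H$ is nondecreasing in $|\theta|$, the claim follows.
\end{proof}

We can now bound $\Gamma$. Esseen's inequality \cite{Esseen} states that, for an absolute constant $C_0$, every real random variable $Z$ and every $t>0$,
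\[
P(|Z|\le t)\le C_0\,t\int_{-1/t}^{1/t}|Ee^{\mathrm i\theta Z}|\,d\theta .
\]
Condition on a graph satisfying \eqref{eq:er} and Claim C. The terms of \eqref{eq:flow} are independent, with coefficients of modulus at most $1$. By Claim B, the characteristic function of their sum has modulus at most $\exp(-N^{-o(1)}H(\theta))$ for $|\theta|\le N^3$. By Claim C, this is smaller than any fixed power of $1/N$ once $|\theta|\ge N^\epsilon\sqrt d$. Hence
\begin{equation}\label{eq:ball}
P(|x_i^*-x_j^*|\le t\mid\G)=O(tN^\epsilon\sqrt d)\qquad\text{for all }t\ge N^{-3}.
\end{equation}

Put $\Delta=N^\epsilon/\sqrt d$, and call a pair \emph{near} if $|F_i-F_j|<4\Delta$. By Claim A, there are $O(N^2\Delta)$ near pairs, and w.h.p.\ all other pairs satisfy $|x_i^*-x_j^*|\ge|F_i-F_j|/2$. Summing over dyadic ranges of $|F_i-F_j|$ shows that these other pairs contribute $O(N^2\log N)$ to $\Gamma$.

By \eqref{eq:ball}, the probability that some near pair has $|x_i^*-x_j^*|\le N^{-3}$ is $O(N^{2\epsilon-1})$. So w.h.p.\ the scores are distinct, which completes (X). Integrating \eqref{eq:ball} gives
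\[
E\Big[\sum_{\text{near pairs}}\min\big(N^3,|x_i^*-x_j^*|^{-1}\big)\,\Big|\,\G\Big]=O(N^{2+2\epsilon}\log N).
\]
By Markov's inequality, $\Gamma\le N^{2+3\epsilon}$ w.h.p. Since $\epsilon$ can be arbitrarily small, Theorem~\ref{thm:btl} is proved. \qed

\end{document}
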